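\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newenvironment{example}{\par\medskip\noindent{\bf Example: }}{\hfill$\square$\par\medskip}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\M{\mathcal{M}}
\def\Or{\mathcal{O}}
\def\Lie{\mathcal{L}}
\def\D{\mathfrak{D}}
\def\W{\mathfrak{W}}
\def\ad{\operatorname{ad}}
\def\osc{\operatorname{osc}}

\title{Neuronal networks and controlled symmetries,\\ a converse for rough inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contraction theory shows that a neuronal network can inherit the spatial and spatio-temporal symmetries of its input. We prove a converse for identical neurons coupled linearly through their potentials, with arbitrary fixed weights. As in the FitzHugh--Nagumo model, each neuron has one analytic nonlinearity, acting on its potential, and linear observable recovery variables. Suppose that the input influences every neuron and is rough jointly with its time shifts, which is generic among $C^k$ inputs with a prescribed symmetry. Then, along every solution, all linear relations between time-shifted potentials follow from pairwise relations that are balanced by the weights and the input. This holds for every such nonlinearity and fails for linear neurons. For contracting networks it determines the symmetries of the output exactly.
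\end{abstract}

\section{Introduction}

A cortical circuit receives its external drive through a small fraction of its connections, yet its collective behavior follows quick changes of this drive. G\'erard and Slotine~\cite{GS} proposed to understand this through symmetry. Using contraction theory~\cite{LS,PS}, they showed that a spatial or spatio-temporal symmetry shared by a contracting network and its input is passed on to the output; see also~\cite{RS}. One fixed circuit can thus be switched between many patterns of synchrony.

These results bound the symmetry of the output from below. The first weakness listed in~\cite{GS} is that nothing bounds it from above, so that groups meant to be distinct might merge. It is argued there informally that the transfer theorem should behave as an equivalence. The question is most delicate when the input is sparse, since most neurons are then told apart only by what they hear from other neurons. For linear neurons the equivalence is false, because superposition creates synchrony that no symmetry explains.

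The closest earlier work concerns autonomous coupled cell networks, where structural synchrony is described by balanced colorings~\cite{SGP,AD}. The rigid synchrony and rigid phase theorems show, under various hypotheses, that persistent relations are balanced and that phase shifts come from symmetries of a quotient network~\cite{SP,GRW,St}; see~\cite{Jo,JP} for generic versions. They perturb the vector field within a large class, and so do not apply to a prescribed neuron with prescribed weights. Generic controllability theorems for equivariant systems~\cite{AL} have the same limitation. For fixed models, the role of symmetry has been studied numerically on FitzHugh--Nagumo motifs~\cite{Wh}, and there is an exact theory for sigmoidal networks in which each neuron receives the input directly with its own gain~\cite{AS}.

Here the neuron and the weights are fixed, and the input may enter at a single neuron. We ask the input to be \emph{rough}, which can be obtained by an arbitrarily small change preserving its symmetry. For the networks of Section~\ref{sec:model}, and provided the input influences every neuron, we show in Section~\ref{sec:sym} that every linear relation between time-shifted potentials is balanced. No stability, hyperbolicity or periodicity of the solution is assumed. Section~\ref{sec:cont} gives a quantitative form. Section~\ref{sec:control} computes the exact output symmetries of contracting FitzHugh--Nagumo networks. The longer proofs are in the appendix.

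\section{Networks, patterns and rough inputs}\label{sec:model}

\subsection{Basic model}

Neuron $i\in\{1,\dots,N\}$ has state $x_i=(v_i,w_i)\in\R\times\R^d$, with $d\ge0$, and obeys
\begin{equation}\label{eq:net}
\dot v_i=\varphi(v_i)+Pw_i+\sum_j a_{ij}v_j+e_i+(Bu(t))_i ,\qquad \dot w_i=Mw_i+Qv_i .
\end{equation}
We abbreviate this as $\dot x=F(x)+Bu(t)$, with input $u:\R\to\R^m$. The weights $A=(a_{ij})$, the biases $e_i$ and the gains $B$ are arbitrary. Throughout the paper we assume that
\begin{itemize}
\item $\varphi:\R\to\R$ is analytic and not affine;
\item the pair $(P,M)$ is observable: if $PM^nw=0$ for all $n\geq 0$, then $w=0$.
\end{itemize}

The main example is the FitzHugh--Nagumo network with a common bias,
\begin{equation}\label{eq:fn}
\dot v_i=-v_i^3-w_i+\sum_j a_{ij}v_j+e+(Bu)_i,\qquad \dot w_i=\beta v_i-\lambda w_i,\qquad \beta,\lambda>0,\quad e\ne0 .
\end{equation}
The diffusively coupled grid of~\cite{GS} takes this form after a shift of $v$ and $w$, except for one value of the constant current.

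The following condition will guarantee that the input influences every neuron. It says that shortest paths do not cancel.
\begin{itemize}
\item[(H)] For each neuron $i$ there is a vector $b$ in the span of the values $Bu(t)$ such that $(A^nb)_i\ne0$, where $n$ is the length of a shortest directed path from the support of $b$ to $i$.
\end{itemize}
For instance, (H) holds if one input channel acts on one neuron, every neuron can be reached from it, and the nonzero off-diagonal weights have the same sign.

\subsection{Balanced patterns}

A \emph{pattern} is given by a partition of the neurons into classes $L$, signs $\sigma_i=\pm1$, and constant offsets $\delta_i\in\R^{1+d}$. It is the affine subspace
\[
\M=\{x:\ x_i=\sigma_iz_L+\delta_i\ \text{ for all }L\text{ and }i\in L,\ \text{ with }z_L\in\R^{1+d}\text{ arbitrary}\}.
\]
The pattern is \emph{balanced} if the vectors $F(x)$, $x\in\M$, and all the vectors $Bu(t)$ are parallel to $\M$. It is then flow-invariant. Signs and offsets account for symmetries of the neuron itself, such as $\varphi$ being odd or periodic.

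For the network (\ref{eq:fn}), comparing coefficients shows that neurons in one class of a balanced pattern have equal states. Indeed, the quadratic terms exclude an offset in $v$, then $\lambda\neq0$ excludes an offset in $w$, and $e\ne0$ excludes a change of sign. We recover the usual balanced colorings: two neurons of one class receive the same input, and the same total weight from each class.

\subsection{Rough inputs}

Let $k\ge0$ be an integer. An input $u$ of class $C^k$ is \emph{rough} if there is a dense set of times at which $\eta\cdot u^{(k)}$ fails to be differentiable for every $\eta\in\R^m$ with $\eta\cdot u\not\equiv0$. No lower bound is put on the size of the irregular part of $u$.

To describe spatio-temporal symmetries, fix $T>0$ and a matrix $\rho\in GL_m(\R)$ of finite order $p$. Let $\mathcal U^k$ be the Banach space of $C^k$ inputs satisfying
\[
u(t)=\rho\,u(t+T).
\]

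\begin{lem}\label{lem:baire}
There is a residual set $\mathcal R\subset\mathcal U^k$ with the following property. If $u\in\mathcal R$, if $\theta_1,\dots,\theta_r$ are distinct modulo $T$, and if $\eta_1,\dots,\eta_r\in\R^m$ are not all zero, then $\sum_l\eta_l\cdot u^{(k)}(t+\theta_l)$ is nowhere differentiable.
\end{lem}

The proof is in Section~\ref{app:baire}. By the symmetry, any linear combination of shifts of $u$ can be rewritten with shifts that are distinct modulo $T$. Hence for $u\in\mathcal R$ the input $(u(t+\theta_1),\dots,u(t+\theta_r))$ is rough for \emph{all} choices of shifts.

\section{Symmetries of the output}\label{sec:sym}

\subsection{Spatial symmetries}

\begin{thm}[No hidden synchrony]\label{thm:main}
Let $u$ be rough, and let $x(t)$ be any solution of (\ref{eq:net}) on an open interval.
\begin{enumerate}
\item[(a)] Each potential $v_i(t)$ is either analytic, or $C^\infty$ on no interval. In the second case we call neuron $i$ \emph{driven}. Under (H), all neurons are driven.
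\item[(b)] The driven neurons split into classes $L$, with signs $\sigma_i$, such that $\sigma_iv_i-\sigma_jv_j$ is constant for $i,j$ in one class. If $\sum_i\xi_iv_i(t)$ is $C^\infty$ on some interval, then $\sum_{i\in L}\sigma_i\xi_i=0$ for every class $L$.
\item[(c)] If all neurons are driven, the solution stays in a balanced pattern $\M$ with these classes and signs. A combination $\sum_i\xi_iv_i$ is then constant on some time interval if and only if it is constant on $\M$.
\end{enumerate}
\end{thm}

The proof occupies Sections~\ref{app:orbits} to~\ref{app:main}. Neither the nonlinearity nor the hypothesis on the input can be dropped.

\begin{example}
Take $\varphi=0$, zero biases and zero initial state. Let neurons $1,2,3$ receive the inputs $u_1$, $u_2$ and $u_1+u_2$. Let neuron $4$ receive $v_1+v_2$, and let neuron $5$ receive $v_3$. Then $v_3=v_1+v_2$ and $v_4=v_5$ for every input, although neurons $4$ and $5$ are not balanced. Any affine $\varphi$ reduces to this case through the choice of $a_{ii}$ and $e_i$. So, among analytic $\varphi$, the conclusion of Theorem~\ref{thm:main} holds for all networks exactly when $\varphi$ is not affine.
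\end{example}

\begin{example}
The neuron $\dot v=-v^3+4v-w+2\cos3t$, $\dot w=2v-w$ has the solution $v=2\cos t$, $w=2\cos t+2\sin t$, together with its shifts by $\pm2\pi/3$. Three such neurons with this common smooth input can satisfy $v_1+v_2+v_3=0$ without any pairwise relation at equal times.
\end{example}

\begin{rem}
Theorem~\ref{thm:main} also covers networks that are not controllable within $\M$. Four uncoupled neurons $\dot v=v^2+u$ preserve their cross ratio under every input, as do sinusoidally forced phase oscillators~\cite{MMS}. Such nonlinear constraints exist, but they never produce a linear one.
\end{rem}

\subsection{Spatio-temporal symmetries}

As in~\cite{GRW,St}, we turn phase relations into synchrony by taking copies of the network. Given shifts $\theta_1,\dots,\theta_r$, the \emph{stacked network} consists of $r$ disjoint copies of (\ref{eq:net}), the $l$-th receiving $u(t+\theta_l)$. It is again of the form (\ref{eq:net}), and $(x(t+\theta_l))_l$ is one of its solutions. In the rest of this section, solutions are assumed to be defined for all large times.

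\begin{thm}[No hidden phase relation]\label{thm:phase}
Let $u\in\mathcal R$. Take any network (\ref{eq:net}) with $m$ input channels, any solution along which all neurons are driven, and any shifts $\theta_1,\dots,\theta_r$. Then the stacked solution stays in a balanced pattern $\M$ of the stacked network such that a combination
\[
\sum_{i,l}\xi_{il}\,v_i(t+\theta_l)
\]
is constant on some time interval if and only if it is constant on $\M$. Within a class of $\M$, the shifts differ by multiples of $T$.
\end{thm}

\begin{proof}
The stacked input is rough, so Theorem~\ref{thm:main} gives everything but the last statement. Suppose that $v_j(t+\theta_1)\pm v_i(t+\theta_2)$ is constant with $\theta_1-\theta_2\notin T\Z$, and stack only these two copies. By Lemma~\ref{lem:baire} the stacked input spans $\R^{2m}$, so the balanced pattern is invariant under all pairs of inputs. From some time on, replace the input of the second copy by zero. The second copy becomes analytic in time, the first is unchanged, and the relation still holds. Hence $v_j$ is analytic on an interval, although $j$ is driven.
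\end{proof}

\begin{rem}
The set $\mathcal R$ depends only on $k$, $\rho$ and $T$. One input serves for all neurons, weights and initial states, including those that lead to subharmonic or chaotic responses.
\end{rem}

\subsection{One phase relation forces a symmetry}

Suppose that all neurons are driven, and choose one neuron in each class of Theorem~\ref{thm:main}. On $\M$, the states $z$ of these representatives obey a network $\dot z=\bar F(z)+\bar Bu$ of the form (\ref{eq:net}). We call it the \emph{quotient} and denote its weights by $\bar a_{LL'}$.

\begin{thm}[Converse of the transfer theorem]\label{thm:converse}
Let $(u(t),u(t+\theta))$ be rough. Consider a solution along which all neurons are driven and whose quotient is strongly connected. Suppose that $v_j(t)\pm v_i(t+\theta)$ is constant on some interval, for one pair $i,j$. Then there is an affine map $\gamma$ of the form $(\gamma z)_L=\pm z_{\pi(L)}+\delta_L$, with $\pi$ a permutation and with linear part $\gamma_0$, such that
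\[
z(t)=\gamma z(t+\theta),\qquad \bar F\circ\gamma=\gamma_0\bar F,\qquad \bar Bu(t)=\gamma_0\bar Bu(t+\theta).
\]
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:main} to two stacked copies of the quotient, with shifts $0$ and $\theta$. By construction of the quotient, each class contains at most one neuron of each copy. Call two neurons of one class partners. By hypothesis, some neuron of the first copy has a partner.

Suppose that $L$ has a partner and that $\bar a_{LL'}\ne0$, with $L'\neq L$ in the same copy. If $L'$ had no partner, its potential would be a free coordinate on the pattern. It would enter the equation of $L$ and not that of the partner of $L$, which contradicts balance. By strong connectivity, every neuron of the first copy has a partner. The pattern is therefore the graph $\{(\gamma z,z)\}$ of a map of the stated form. The three identities say that the solution lies in this graph and that the graph is balanced.
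\end{proof}

A phase relation seen between two neurons during a short time thus implies a spatio-temporal symmetry of the whole quotient, of its input and of its output. This is the equivalence expected in~\cite{GS}, with the quotient in place of the network.

\begin{rem}
The same proof compares two networks built from the same neuron and receiving the same rough input. Suppose that in each of them all neurons are driven, all classes are singletons, and every neuron has a directed path to one recorded neuron. If the two recorded potentials agree on an interval, then the networks agree up to relabeling, signs and offsets.
\end{rem}

\section{Input continuity and separation}\label{sec:cont}

The input continuity of~\cite{GS} bounds from above the error in a balanced relation. We now bound from below the error in a relation that is not balanced. Fix $0<\alpha\le\alpha'<1$ and $R>0$. Consider inputs on $[0,1]$ such that, for some $\varrho\in(0,1]$,
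\begin{equation}\label{eq:rough}
\|u\|_{C^\alpha}\le R,\qquad \osc_J(\eta\cdot u)\ge\varrho\,|\eta|\,|J|^{\alpha'}
\quad\text{for all }\eta\in\R^m\text{ and all intervals }J\subset[0,1].
\end{equation}
Here $\osc$ is the maximum minus the minimum. This is the H\"older roughness of~\cite{HP}. Almost every Brownian path has it for $\alpha<1/2<\alpha'$, with random $R$ and $\varrho$. All such inputs span $\R^m$, so they have the same balanced patterns.

\begin{thm}[Separation]\label{thm:sep}
Assume (H), and suppose that $\xi\cdot v$ is constant on no balanced pattern. For every compact set $\mathcal K$ of states there are $c,q>0$, independent of $\varrho$ and $u$, such that every solution staying in $\mathcal K$ under an input (\ref{eq:rough}) satisfies
\[
\osc_{[0,1]}(\xi\cdot v)\ge c\,\varrho^{\,q}.
\]
\end{thm}

The proof is in Section~\ref{app:sep}. The theorem also applies to stacked networks, once their input space is restricted to the span of the stacked input.

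\section{Control}\label{sec:control}

\subsection{Exact selection of symmetries}

Suppose that the network is contracting in a constant metric, so that all solutions with the same input converge to one another~\cite{LS}. Its periodic response then lies in every balanced pattern, and the same holds for the stacked networks. The pattern of Theorem~\ref{thm:phase} is therefore the smallest balanced pattern, and it gives all the linear relations of the output.

For the network (\ref{eq:fn}) this pattern is computed by color refinement. Give the pair $(i,l)$, with $l\in\Z/p\Z$, an initial color equal to the $i$-th row of $B\rho^{-l}$. At each round, append to its color the total weight $\sum_j a_{ij}$ that it receives from the pairs $(j,l)$ of each current color. The partition stabilizes after at most $Np$ rounds, and we refer to the final colors.

\begin{thm}\label{thm:control}
Consider (\ref{eq:fn}) with $u\in\mathcal R$, assume (H), and let $x(t)$ be a bounded solution for $t\geq0$. If
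\begin{equation}\label{eq:asym}
v_i(t+\theta)-v_j(t)\to0\qquad(t\to\infty),
\end{equation}
then $\theta=lT$ for an integer $l$, and $(i,l)$ and $(j,0)$ have the same color. If the network is contracting in a constant metric, the converse also holds.
\end{thm}

\begin{proof}
A subsequence of the shifts $x(t+npT)$ converges locally uniformly to a solution with the same input, for which (\ref{eq:asym}) is an identity. By Theorem~\ref{thm:phase}, $\theta=lT$, and the two neurons lie in one class of a balanced coloring of the stacked network. Since $u(t+lT)=\rho^{-l}u(t)$ and $u$ spans $\R^m$, neurons in one class have the same initial color. By induction they have the same color at every round.

Conversely, the final colors form a balanced coloring for the shifts $0,T,\dots,(p-1)T$. A solution of the stacked network that starts in this pattern stays in it. By contraction, its $l$-th copy converges to $x(t+l'T)$ for every $l'\equiv l$ modulo $p$. This gives (\ref{eq:asym}).
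\end{proof}

\subsection{Example: a rotating wave on the grid}

Take (\ref{eq:fn}) on the $n\times n$ toric grid, $n\ge5$, with equal gap junctions between nearest neighbors. Add a uniform leak, like the contracting input of~\cite{GS}, large enough to make $A$ negative definite. The network is then contracting in the metric $\sum_i(dv_i^2+dw_i^2/\beta)$. Let $\Theta$ be the quarter turn about the origin. Feed $U(t+lT)$ to the site $\Theta^l(1,0)$ for $l=0,\dots,3$, where $U$ is a generic signal of period $4T$. The other $n^2-4$ neurons receive no input.

Within one copy, the four fed sites have unique colors. So does their common neighbor $(0,0)$, and then so does $(1,1)$, the only other common neighbor of $(1,0)$ and $(0,1)$. We thus have a unit square of uniquely colored sites. The sets $\{(-1,0),(0,-1)\}$ and $\{(2,0),(1,-1)\}$ are then unions of color classes, and the only edge between them joins $(0,-1)$ to $(1,-1)$. So the square below is uniquely colored too, and the argument spreads in all four directions.

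All sites of one copy therefore have distinct colors, while $\Theta$ matches consecutive copies. By Theorem~\ref{thm:control}, the asymptotic equalities between shifted potentials are exactly
\[
v_{\Theta^lj}(t)=v_j(t+lT),\qquad l\in\Z .
\]
Four fed neurons impose a rotating wave on the whole grid, and no two neurons synchronize, however strong the coupling.

\section{Discussion}

For the networks (\ref{eq:net}) with a rough input influencing every neuron, the weights and the input account for all the synchrony and phase relations of the output. Any analytic nonlinearity is enough to remove the accidental relations of linear networks. In particular, no inhibition has to be added to keep groups from merging exactly.

The results have three limitations. First, the constants of Theorem~\ref{thm:sep} are not explicit, and neurons far from the input may differ very little. Second, we do not treat conductance-based neurons, nonlinear synapses or transmission delays. Third, without contraction our theorems say which patterns are possible, but not which of them attract.

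\section{Appendix}

\subsection{Orbits}\label{app:orbits}

We replace the input space by the span of the values of $u$, and view the columns $b_1,\dots,b_m$ of $B$ as constant vector fields. Write $F(x)=\Lambda x+e+\varphi(v)$, with $\Lambda$ linear and $e$ constant. For a state vector $c$, let $c_i$ be its component on $v_i$. For a set $K$ of neurons, $c_K$ keeps the components on the potentials of $K$ and sets all others to zero. Products of vectors are taken entrywise on the potentials and are zero on the recovery variables. We put $\partial_i=\partial/\partial v_i$ and $[X,Y]=DY\,X-DX\,Y$.

Let $\Lie$ be the Lie algebra generated by $F$ and the $b_l$, and let $\Lie_0$ be its ideal generated by the $b_l$. We use the classical orbit theorem for analytic fields~\cite{Na,SJ}. The state space is partitioned into connected immersed analytic submanifolds, the \emph{orbits}, with tangent spaces $\Lie(x)$. Every solution stays in one orbit, and $D_x=\Lie_0(x)$ has constant dimension along each orbit.

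Fix an orbit $\Or$. Let $\D$ be the space of analytic fields $X$ with $X(x)\in D_x$ for all $x\in\Or$. Locally on $\Or$, such a field is a combination of fields of $\Lie_0$ with analytic coefficients. Hence $\D$ is a Lie algebra and $[F,\D]\subset\D$. Let $V$ be the space of constant fields in $\D$, and set
\[
S=\{i:\ c_i\ne0\text{ for some }c\in V\}.
\]
Call a function \emph{inert} if its derivatives along $\Lie_0$, and hence along $\D$, vanish on $\Or$. We will use three facts.

\begin{itemize}
\item[(F1)] For a fixed vector $c$, the condition $c\in D_x$ holds either on all of $\Or$ or on a closed nowhere dense subset. The same is true of any analytic equation. A \emph{generic} point of $\Or$ is one that avoids the finitely many nowhere dense sets under consideration.
\item[(F2)] Let $X$ belong to $\D$ or to its complexification, with local flow $\Phi_s$, and let $x\in\Or$. Then inert analytic functions are constant along $\Phi_s(x)$, and
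\begin{equation}\label{eq:pull}
D\Phi_s(x)^{-1}F(\Phi_s(x))-F(x)=\sum_{n\ge1}\frac{s^n}{n!}\ad_X^nF(x)\ \in\ D_x\otimes\C .
\end{equation}
Both statements follow from the Taylor series in $s$.
\item[(F3)] If a vector-valued analytic function $z$ satisfies $b_lz=0$ and $Fz=G(z)$ on $\Or$, with $G$ analytic, then $z$ is inert. Indeed, the fields of $\Lie$ that annihilate $z$ on $\Or$ form a subalgebra which contains the $b_l$ and is stable under $\ad_F$.
\end{itemize}

Say that $i,j\in S$ are \emph{locked} if $v_j=\epsilon v_i+\delta$ on $\Or$ for some real constants $\epsilon,\delta$. The potentials of $S$ are not constant on $\Or$, so this is an equivalence relation.

\begin{lem}\label{lem:lock}
In such a relation, $\epsilon=\pm1$ and $\varphi(\epsilon v+\delta)-\epsilon\varphi(v)$ is affine in $v$.
\end{lem}

\begin{proof}
Take $c\in V$ with $c_i\ne0$. The fields $c$ and $[c,[c,F]]=\sum_n c_n^2\varphi''(v_n)\partial_n$ are tangent to $\Or$. Thus $c_j=\epsilon c_i$, and $\epsilon\varphi''(\epsilon v+\delta)=\varphi''(v)$ on an interval, hence on $\R$. If $|\epsilon|\ne1$, the Taylor coefficients $f_n$ of $\varphi''$ at the fixed point of $v\mapsto\epsilon v+\delta$ satisfy $f_n=\epsilon^{n+1}f_n$. This gives $\varphi''=0$, which is excluded. So $\epsilon=\pm1$, and the identity for $\varphi''$ gives the second claim.
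\end{proof}

Each locking class $L$ thus has a vector $\sigma_L$ of signs, supported on its potentials. For every vector $c$ tangent to $\Or$, the vector $c_L$ is a multiple of $\sigma_L$. The central step of the paper is the following.

\begin{lem}[Splitting]\label{lem:split}
For every locking class $L\subset S$:
\begin{enumerate}
\item[(i)] if $\xi\cdot v$ is inert, then $\xi\cdot\sigma_L=0$;
\item[(ii)] $A\sigma_L$ is supported in $S$.
\end{enumerate}
\end{lem}

\subsection{Vector fields on the line}

Let $\W=\R[[s]]\partial$ be the Lie algebra of formal vector fields on the line, with its $s$-adic topology. The next lemma is classical, and its first part goes back to Lie. We include the short proof.

\begin{lem}\label{lem:formal}
The subalgebra generated by $\partial$ and $\psi\partial$ is dense in $\W$, unless $\psi'''=\kappa\psi'$ for some constant $\kappa$. The algebra $\W$ is simple, and its only automorphism fixing $\partial$ is the identity.
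\end{lem}

\begin{proof}
The bracket of fields vanishing to distinct orders $n,n'$ has order $n+n'-1$. The orders occurring in the subalgebra therefore form an initial segment of $\{0,1,2,\dots\}$. If order $3$ occurs, then all orders occur and the subalgebra is dense. Otherwise its dimension is at most $3$. In dimension at most $2$ we have $\psi'=a\psi+b$, so $\psi'''=a^2\psi'$. In dimension $3$ the subalgebra is spanned by brackets, so $\ad_\partial$ has trace zero on it. Since $\ad_\partial$ is also singular, its characteristic polynomial has the form $X^3-\kappa X$, and $\psi'''=\kappa\psi'$.

If $g(0)\ne0$, then $\ad_{g\partial}$ is onto, because $gh'-g'h=g^2(h/g)'$. Every nonzero ideal contains such a field, so $\W$ is simple. If $g(0)=0$, then $gh'-g'h\equiv-h(0)g'$ modulo $s^2$, so $\ad_{g\partial}$ is not onto. Automorphisms therefore preserve the hyperplane $g(0)=0$. An automorphism fixing $\partial$ then preserves the value $g(0)$ and commutes with differentiation, so it is the identity.
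\end{proof}

\begin{lem}\label{lem:goursat}
Let $c\in V$ and $K=\{i:c_i\ne0\}$. Let $X\in\D$ have component $c_i\psi_i(v_i)$ on $v_i$ for $i\in K$, all its other components being constant. Suppose that no $\psi_i$ satisfies an equation $\psi'''=\kappa\psi'$. Then $\sigma_L\in V$ for every locking class $L\subset K$.
\end{lem}

\begin{proof}
Fix a generic $x\in\Or$. For $i\in K$, parametrize the $i$-th potential as $v_i+c_is$. In this coordinate, $c$ and $X$ have components $\partial$ and $\psi_i(v_i+c_is)\partial$. Let $\mathfrak H\subset\W^K$ be the closure of the Lie algebra they generate.

By Lemma~\ref{lem:formal}, each projection $\mathfrak H\to\W$ is onto modulo every power of $s$. It is then onto, because an inverse sequence of nonempty finite-dimensional affine spaces has a nonempty limit. We now apply Goursat's argument. The kernels of the projections are maximal ideals. Two projections with the same kernel differ by an automorphism fixing $\partial$, so they are equal. Projections with distinct kernels are jointly onto, since $\W$ is simple and not abelian. Hence $K$ splits into blocks such that $\mathfrak H$ consists of all the tuples that are constant on each block.

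Since $[\W,\W]=\W$, the iterated brackets of $c$ and $X$ of length at least two span a dense subspace of $\mathfrak H$. These brackets belong to $\D$ and vanish outside the potentials of $K$. Evaluating at $s=0$ gives $c_{K'}\in D_x$ for each block $K'$, and so $c_{K'}\in V$ by (F1). In particular, $K'$ is a union of locking classes.

Finally, if $i,j$ lie in one block, then $\psi_i(v_i+c_is)=\psi_j(v_j+c_js)$ for all $s$. These functions are not constant, so their periods form a discrete group. The identity thus confines $v_i/c_i-v_j/c_j$ to a fixed closed discrete set. As $x$ is generic, this function is constant on $\Or$. So each block is a single locking class.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}

First observe that (i) and (ii) hold whenever $\sigma_L\in V$. Claim (i) is then immediate. For (ii), the field $[\sigma_L,F]$ belongs to $\D$, and on $\Or$ its part on the potentials of $L$ is a multiple of $\sigma_L$. Its remaining part is constant, so it lies in $V$. This part equals $A\sigma_L$ on the potentials outside $L$.

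Fix $i\in L$ and $c\in V$ with $c_i\ne0$. We may move any affine part of $\varphi$ into $\Lambda x+e$, and translate or rescale all neurons alike. This does not affect (i) or (ii). There are four cases.

\medskip\noindent{\bf Case 1: $\varphi$ satisfies no equation $\varphi^{(4)}=\kappa\varphi''$.}
Apply Lemma~\ref{lem:goursat} to $c$ and $X=[c,F]$. Here each $\psi_j$ is $\varphi'$ plus a constant, so $\sigma_L\in V$.

\medskip\noindent{\bf Case 2: $\varphi$ is cubic.}
We may take $\varphi=av^3$. For $c'\in V$ we have $[c',[c,[c,F]]]=6a\,c'c^2\in V$. Thus $c^3,c^5,\ldots\in V$, and interpolation gives $c_K\in V$ for $K=\{j:c_j^2=c_i^2\}$. (This use of entrywise powers is familiar from polynomial networks~\cite{CE}.)

The field $[c_K,[c_K,F]]$ is a nonzero multiple of $E=\sum_{j\in K}v_j\partial_j$, so $E\in\D$. Now $F$ is a sum of eigenvectors of $\ad_E$ with eigenvalues $2,1,0,-1$, the first being $X=a\sum_{j\in K}v_j^3\partial_j$. This component is obtained from $F$ by a polynomial in $\ad_E$ without constant term, so $X\in\D$. Lemma~\ref{lem:goursat}, applied to $c_K$ and $X$, gives $\sigma_L\in V$.

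\medskip
In the two remaining cases $\sigma_L$ need not lie in $V$, and we use the singularities of an explicit flow instead. If the numbers $y_{L'}$ are distinct and nonzero, the functions $\log(1-sy_{L'})$ are algebraically independent over $\C(s)$, as their monodromy shows. So when (\ref{eq:pull}) is a polynomial in these logarithms with rational coefficients, each coefficient takes its values in $D_x\otimes\C$.

\medskip\noindent{\bf Case 3: $\varphi$ is quadratic.}
We may take $\varphi=v^2$. Now $[c',[c,F]]=2c'c$ for $c'\in V$, so $c^2,c^3,\ldots\in V$. Hence $V$ contains the indicator vector $1_K$ of the potentials of $K=\{j:c_j=c_i\}$. In particular $K$ is a union of locking classes, with all signs equal. Put $y_j=v_j+\frac12(A1_K)_j$ for $j\in K$, and let $x'$ collect all the other coordinates. Then
\[
\tfrac12[1_K,F]=E+h\in\D,\qquad E=\sum_{j\in K}y_j\partial_j,
\]
where $h$ is a constant field in the $x'$ directions. Since $E+h$ is tangent to $\Or$, two neurons of $K$ are locked exactly when their functions $y_j$ agree on $\Or$.

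On the polynomial fields of degree at most two, $\ad_E$ is diagonalizable, $\ad_h$ is nilpotent, and they commute. The projection onto the eigenvalue $1$ of $\ad_E$ is therefore a polynomial in $\ad_{E+h}$ without constant term. Applying it to $F$ gives
\[
X=\sum_{j\in K}\big(y_j^2\partial_j+y_jh_j\big)\in\D,
\]
where $h_j$ is the $x'$ part of the column of $\Lambda$ associated with $v_j$. The flow of $X$ is
\[
y_j(s)=\frac{y_j}{1-sy_j},\qquad x'(s)=x'-\sum_{j\in K}\log(1-sy_j)\,h_j .
\]
At a generic point of $\Or$, the common values $y_{L'}$ on the classes $L'\subset K$ are distinct and nonzero.

An inert function $\xi\cdot v$ is constant along this flow. Its rational part $\sum_{L'}(\xi\cdot1_{L'})\,y_{L'}/(1-sy_{L'})$ is then constant, which gives (i).

The Jacobian of the flow is rational in $s$ and fixes every vector in the $x'$ directions. So the coefficient of $\log^2(1-sy_L)$ in (\ref{eq:pull}) is $(\sum_{j\in L}h_j)^2$. By (F1) this vector lies in $V$. Its entries on the potentials outside $K$ are the squares of those of $A1_L$. Since $K\subset S$, we obtain (ii).

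\medskip\noindent{\bf Case 4: $\varphi^{(4)}=\kappa\varphi''$ with $\kappa\ne0$.}
We may take $\varphi=ae^{\omega v}+a'e^{-\omega v}$, with complex constants, $\omega^2=\kappa$ and $a\ne0$. Grouping equal exponents, write
\[
F(x+sc)-F(x)=s\Lambda c+\sum_{\mu\ne0}(e^{\mu s}-1)X_\mu(x).
\]
By (F2) and the linear independence of these functions of $s$, each $X_\mu$ lies in the complexification of $\D$. Take $\mu=\omega c_i$ and $X=X_\mu$. This field has the form
\[
X=\sum_{j\in K}\frac{c_j}{\mu}\,y_j\,\partial_j,\qquad y_j=\kappa_je^{\mu v_j/c_j},\qquad\kappa_j\ne0,
\]
where $i\in K$ and $c_j=\pm c_i$ on $K$. The fields $c$ and $X$ are tangent to $\Or$, so $K$ is a union of locking classes and locked neurons have the same $y_j$. Conversely, if $y_j=y_{j'}$ on $\Or$, then $v_j/c_j-v_{j'}/c_{j'}$ is constant on $\Or$. At a generic point, the values $y_{L'}$ are thus again distinct and nonzero.

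Since $Xy_j=y_j^2$, the flow of $X$ is
\[
v_j(s)=v_j-\frac{c_j}{\mu}\log(1-sy_j)\qquad(j\in K),
\]
with all other coordinates fixed. If $\xi\cdot v$ is inert, then $\sum_{L'}(\xi\cdot c_{L'})\log(1-sy_{L'})=0$, which gives (i).

Because $\omega c_j/\mu=\pm1$, the terms $\varphi(v_j(s))$ are rational in $s$. The inverse Jacobian $\Delta(s)$ of the flow is diagonal, with entries $1-sy_j$ on the potentials of $K$ and $1$ elsewhere. So the coefficient of $\log(1-sy_L)$ in (\ref{eq:pull}) is $-\mu^{-1}\Delta(s)\Lambda c_L$. Setting $s=0$ and using (F1), we find $\Lambda c_L\in V$, which gives (ii). \qed

\subsection{Orbits lie in balanced patterns}

\begin{lem}\label{lem:balance}
On $\Or$, the neurons outside $S$ obey an autonomous analytic system. Under (H) there are no such neurons. If $S$ contains all the neurons, then $\Or$ lies in a balanced pattern $\M$ whose classes are the locking classes, and every inert combination $\xi\cdot v$ is constant on $\M$.
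\end{lem}

\begin{proof}
Let $j\notin S$. Since $b_l\in V$, the $j$-th row of $B$ vanishes. By Lemma~\ref{lem:split}(ii), $\sum_{i\in S}a_{ji}v_i$ is constant on $\Or$. This proves the first claim, and (F3) shows that $v_j$ is inert.

Let $b$ be a combination of the $b_l$. By induction on $n$, the field $\ad_F^nb$ vanishes on the neurons at distance greater than $n$ from the support of $b$, and equals $(-1)^nA^nb$ on the potentials at distance $n$. Under (H), no potential is therefore inert.

Now let $S$ contain all the neurons. Consider a locked pair, $v_j=\epsilon v_i+\delta$, and put $\zeta=w_j-\epsilon w_i$. On $\Or$ we have $F\zeta=M\zeta+Q\delta$, so $\zeta$ is inert by (F3). Choose a representative $i_L$ in each class. On the affine subspace defined by all the locking relations, Lemma~\ref{lem:lock} gives an identity
\[
F(v_j-\epsilon v_i)=\sum_L\nu_Lv_{i_L}+\nu_0+P\zeta
\]
with constant coefficients. The left side vanishes on $\Or$. Hence $\sum_L\nu_Lv_{i_L}$ is inert, and all the $\nu_L$ vanish by Lemma~\ref{lem:split}(i).

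Thus $P\zeta=-\nu_0$ on $\Or$. Differentiating repeatedly along $F$ gives $PM^n(M\zeta+Q\delta)=0$ for all $n$. By observability $M\zeta+Q\delta=0$, so $\zeta$ has a constant value $\zeta_0$ on $\Or$. Let $\M$ be the pattern defined by all the equations $x_j=\epsilon x_i+(\delta,\zeta_0)$. The identities just obtained show that $F$ is parallel to $\M$ at every point of $\M$. The $b_l$ are tangent to $\Or\subset\M$, so they are parallel to $\M$ too. The last claim is Lemma~\ref{lem:split}(i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

It remains to pass from one solution to its whole orbit. The argument is in the spirit of universal inputs~\cite{Su} and of deterministic versions of Norris' lemma~\cite{No,HP}.

Let $g(x,t)$ be $C^\infty$ and vanish along the solution on an open interval $J$. We claim that $b_lg$ and $(F+\partial_t)g$ also vanish there. Differentiating in time gives
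\[
g_0(t)+\eta(t)\cdot u(t)=0,
\]
where $g_0=(F+\partial_t)g$ and $\eta=(b_lg)_l$ are evaluated along the solution and are of class $C^{k+1}$. After $k$ further differentiations, we see that $\eta(t)\cdot u^{(k)}(t)$ is $C^1$. For any $t_0\in J$, the function $(\eta(t)-\eta(t_0))\cdot u^{(k)}(t)$ is differentiable at $t_0$. Hence so is $\eta(t_0)\cdot u^{(k)}(t)$. Roughness gives $\eta(t_0)=0$ for a dense set of $t_0$, and the claim follows.

Let $\Or$ be the orbit containing the solution. Suppose that $\xi\cdot v(t)$ equals a $C^\infty$ function $f(t)$ on $J$, and take $g=\xi\cdot v-f(t)$. By the claim, all iterated derivatives of $g$ along $F+\partial_t$ and the $b_l$ vanish along the solution. Any $X\in\Lie_0$ is a combination of the $b_l$ and of brackets of these fields, and $Xg=X(\xi\cdot v)$. So the analytic function $X(\xi\cdot v)$ vanishes at a point of $\Or$, together with all its derivatives along $\Lie$. It therefore vanishes on $\Or$. This shows that $\xi\cdot v$ is inert.

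By Lemma~\ref{lem:split}(i), $\xi\cdot\sigma_L=0$ for every locking class. In particular, no potential of $S$ is $C^\infty$ on an interval. By Lemma~\ref{lem:balance}, the other potentials are analytic. So $S$ is the set of driven neurons, and (a), (b) and (c) follow from Lemmas~\ref{lem:split} and~\ref{lem:balance}. \qed

\subsection{Proof of Lemma~\ref{lem:baire}}\label{app:baire}

Let $\mathcal E_{r,n}$ be the set of $u\in\mathcal U^k$ for which there are a unit vector $(\eta_1,\dots,\eta_r)$ and times $t_1,\dots,t_r\in[0,T]$, at mutual distances at least $1/n$ modulo $T$, such that
\[
\Big|\sum_l\eta_l\cdot\big(u^{(k)}(t_l+s)-u^{(k)}(t_l)\big)\Big|\le n|s|\qquad\text{for all }s .
\]
These sets are closed by compactness, and an input outside all of them has the required property. We show that each has empty interior.

Smooth inputs are dense in $\mathcal U^k$, so let $u$ be smooth. Choose finitely many smooth bumps $\chi_a$, supported in intervals shorter than $\min(1/n,T)$, with no common zero in $[0,T]$. Choose distinct positive integers $n_{aj}$, $1\le j\le m$, and let $\mathbf e_j$ be the basis vectors of $\R^m$. Put
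\[
f_\Omega(t)=\varepsilon\,\Omega^{-k}\sum_{a,j}\chi_a(t)\sin(\Omega n_{aj}t)\,\mathbf e_j,\qquad
u_\Omega(t)=u(t)+\sum_{\nu\in\Z}\rho^\nu f_\Omega(t+\nu T).
\]
Then $u_\Omega\in\mathcal U^k$, and $\|u_\Omega-u\|_{C^k}=O(\varepsilon)$ uniformly in $\Omega\ge1$.

Suppose that $u_\Omega\in\mathcal E_{r,n}$ along a sequence $\Omega\to\infty$. Set $s=\tau/\Omega$, and pass to a subsequence along which the times, the unit vectors and the phases of the sines converge. In the limit we obtain a trigonometric polynomial in $\tau$ that is constant. The support of each $\chi_a$ contains at most one of the points $t_l+\nu T$. So each frequency $n_{aj}$ occurs at most once, with amplitude $\varepsilon\chi_a(t_l+\nu T)\,\eta_l\cdot\rho^\nu\mathbf e_j$. All these amplitudes must vanish. This forces every $\eta_l$ to be zero, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

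We follow the interpolation scheme of~\cite{No,HP}. Let $g(x)$ be analytic, with oscillation at most $\varepsilon\in(0,1]$ along the solution. Its time derivative is $\dot g=g_0+\eta\cdot u$, where $g_0=Fg$ and $\eta=(b_lg)_l$ are uniformly Lipschitz in time. Since $\dot g$ is uniformly $\alpha$-H\"older, we have $|\dot g|\le\varepsilon/\tau+C\tau^\alpha$ for all $\tau\in(0,1]$. Hence
\[
|\dot g|\le Ch,\qquad h=\varepsilon^{\alpha/(1+\alpha)} .
\]
On an interval of length $h$ containing $t_0$, the oscillation of $\eta(t_0)\cdot u$ is therefore at most $Ch$. By (\ref{eq:rough}), $|\eta(t_0)|\le Ch^{1-\alpha'}/\varrho$. With $\kappa=\alpha(1-\alpha')/(1+\alpha)$, we obtain along the solution
\[
|Fg|+\sum_l|b_lg|\le C_g\,\varepsilon^\kappa/\varrho .
\]
This bound holds trivially for $\varepsilon\ge1$. By iteration, each derivative of $\xi\cdot v$ of order $n\ge1$ along $F$ and the $b_l$ is bounded by $C_n\,\varepsilon^{\kappa^n}/\varrho^n$, where now $\varepsilon=\osc_{[0,1]}(\xi\cdot v)$.

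These derivatives have no common zero in the state space. Otherwise $\xi\cdot v$ would be constant on an orbit, and hence on a balanced pattern by Lemma~\ref{lem:balance}. By compactness, finitely many of them have a maximum absolute value that is bounded away from zero on $\mathcal K$. This gives $\varepsilon\ge c\varrho^{\,q}$. \qed

\end{document}
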